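# The Bayes Estimator of a Conditional Distribution: The Fastest Rate of Consistency

Claude

*Autonomous unpublished manuscript*

> **Abstract.** For linear regression with an arbitrary known error law and a prior with a density, we prove that the total variation risk of the Bayes estimator of the conditional distribution is either exponentially small or asymptotically at least $1/(2n)$. The lower bound holds for every estimator, and we find its best possible finite-sample minimax form as a function of the singular mass of the errors.

*AMS Subject Class.* (2020): 62F15, 62G07, 62C20, 60G30

*Key words and phrases:* conditional distribution, posterior predictive distribution, total variation, undominated experiment, singular errors.

## 1. Introduction.

Nogales (2022) asks, in his formula (4), whether the posterior predictive conditional distribution approaches the true one in total variation, and proves that it does in dominated experiments. His proof rests on theorems of Lévy and Doob and gives no rate. Removing domination has two opposite effects: the parameter may become much easier to locate, and a tiny mistake in it may cost the whole loss. This suggests a question about the model $Y=\langle\theta,X\rangle+\varepsilon$. Over all error laws, with or without a density, how fast can the convergence be?

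We show that there is a gap. For some error laws, $\theta$ can be found without error from a finite sample, and the risk is exponentially small. For all the others, if the covariate charges no hyperplane through the origin, every estimator has maximal risk at least
$$\psi_n(b):=\frac{1-(1-b)^{n+1}+\frac12(1-2b)_+^{\,n+1}}{n+1}\ \ge\ \frac1{2(n+1)},\tag{1}$$
where $b$ is the mass of the singular part of the errors. This bound is the best possible for every $b\in[0,1]$ and every $n\ge2$. Uniform errors attain $1/(2(n+1))$, while any $b>0$ doubles the asymptotic constant. The main step shows that, without exact recovery, the part of the true distribution that is singular to the estimate has mass stochastically at least $\min(B,b)$, where $B$ is the minimum of $n$ uniform variables.

The closest results without domination are qualitative. Devroye and Györfi (1990) prove that no estimator is consistent in total variation for all distributions. Berti, Pratelli and Rigo (2013) prove that predictive distributions converge in total variation if the continuous parts of the sampling distributions are dominated, and that they may fail to do so otherwise. For errors with a density, the order $1/n$ follows from the two-point method of Le Cam (1973), with a smaller constant. Location families with densities are studied by Ibragimov and Has'minskii (1981) and Compton and Valiant (2025), who estimate the parameter, and by Kubokawa, Marchand and Strawderman (2014), who estimate the density. We know of no earlier sharp bound covering all error laws.

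Three classical ideas are borrowed. We count extreme observations by exchangeability, as Efron (1965) does for convex hulls. We pass from small translations to a segment of translations, as in the theory of groups without small subgroups (Gleason (1952)). We also use the spanning tree inequality of Hunter (1976). The examples prove sharpness and settle the question of Nogales for Bernoulli convolution errors with an intercept. An appendix states the standard facts used.

## 2. The framework.

Let $(X,\varepsilon)$ have a known distribution on $\mathbb R^d\times\mathbb R$. We assume only that the law $\mu$ of $X$ is not carried by a proper linear subspace. In particular, $\varepsilon$ may depend on $X$. For $\theta\in\mathbb R^d$ put $Y=\langle\theta,X\rangle+\varepsilon$. Let $R_\theta$ be the law of $(X,Y)$ and $\nu_{\theta,x}$ the law of $Y$ given $X=x$, which is the translate of $\nu_{0,x}$ by $\langle\theta,x\rangle$. Under $P_\theta$, the observations $Z_i=(X_i,Y_i)$ are independent with law $R_\theta$, and their errors are denoted by $\varepsilon_i$.

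We write $|\cdot|_1$ for the variation norm of a signed measure. For probabilities, $\|P-P'\|=\frac12|P-P'|_1$ is the total variation distance.

An estimator is a Markov kernel $K(z,x,\cdot)$ to $\mathbb R$, where $z$ is a sample of size $n\ge1$. Its loss, and its Bayes risk for a prior $Q$, are
$$L(\theta,z)=\int\|K(z,x,\cdot)-\nu_{\theta,x}\|\,d\mu(x),\qquad r_n(K,Q)=\int E_\theta L\,dQ(\theta).$$
The squared risk in formula (4) of Nogales (2022) has the square inside the $\mu$-integral. It lies between $\int E_\theta L^2\,dQ$ and $r_n(K,Q)$, so it tends to zero exactly when $r_n$ does.

As $\mu$ does not depend on $\theta$, the posterior predictive conditional distribution is
$$K_n^*(z,x,\cdot)=\int\nu_{t,x}(\cdot)\,Q(dt\mid z).$$
We follow Nogales in calling it the Bayes estimator. It need not minimize either risk exactly (see Example 1), and we use only the following property.

**Proposition 1.** For every estimator $K$, $r_n(K_n^*,Q)\le2r_n(K,Q)$.

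Indeed, convexity gives $\|K_n^*-K\|\le\int\|\nu_{t,x}-K\|\,Q(dt\mid z)$. The right side has mean $r_n(K,Q)$, and the triangle inequality finishes the proof.

We say that $\theta$ is *recoverable* if there are Borel point estimators $T_n$ and constants $C,c>0$ such that
$$\sup_\theta P_\theta(T_n\ne\theta)\le Ce^{-cn}\quad\text{for all }n.$$

For probabilities $\rho,\Lambda$ on $\mathbb R$, let $\mathcal N(\rho,\Lambda)$ be a $\Lambda$-null set outside which $\rho\ll\Lambda$. A jointly measurable choice is fixed in the Appendix. The set $S_x=\mathcal N(\nu_{0,x},N(0,1))$ is Lebesgue null and carries the singular part of $\nu_{0,x}$, atoms included. Relative to a given $\theta$, we say that a point $(x,y)$ is

- *singular* if $y-\langle\theta,x\rangle\in S_x$;
- *missed* by $\Lambda$ if $y\in\mathcal N(\nu_{\theta,x},\Lambda)$.

The *missed mass* of an estimator is
$$m(\theta,z)=R_\theta\{(x,y):(x,y)\text{ is singular and missed by }K(z,x,\cdot)\}.$$
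Clearly $L\ge m$. Finally, let
$$b=\min_{|v|=1}P\big(\varepsilon\in S_X,\ \langle v,X\rangle\ne0\big).\tag{2}$$
The minimum exists because, by Fatou's lemma, this probability is lower semicontinuous in $v$.

If $\varepsilon$ is independent of $X$, then $b=0$ exactly when $\varepsilon$ has a density. We say that the design is *in general position* if $\mu$ vanishes on every proper linear subspace. In that case $b=P(\varepsilon\in S_X)$. The location model, $d=1$ and $X\equiv1$, is in general position.

## 3. Rate of consistency of the Bayes estimator of the conditional distribution

If $\theta$ is recoverable, Proposition 1 applied to $K=\nu_{T_n,x}$ gives
$$r_n(K_n^*,Q)\le2Ce^{-cn}\quad\text{for every prior }Q.\tag{3}$$
The opposite case requires two lemmas, which are proved in Section 4.

Let $\mathbf x$ be an $N\times d$ matrix of rank $d$ with rows $x_1,\dots,x_N$, and put $\mathbf x^+=(\mathbf x'\mathbf x)^{-1}\mathbf x'$. Given this design, the error vector $\boldsymbol\varepsilon$ has law $\nu^{\mathbf x}=\bigotimes_i\nu_{0,x_i}$. Let $W=\mathbf x^+\boldsymbol\varepsilon$ be the error of the least squares estimator and $V=\boldsymbol\varepsilon-\mathbf xW$ the vector of residuals.

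**Lemma 1.** The following statements are equivalent.

(i) $\theta$ is not recoverable.

(ii) For every $N$ and $\mu^N$-almost every $\mathbf x$ of rank $d$, the conditional law of $W$ given $V$ is almost surely nonatomic.

(iii) For every $N$ and $\mu^N$-almost every $\mathbf x$ of rank $d$, we have
$$\int\nu^{\mathbf x}\{e:(t,\mathbf xt+e)\in E\}\,dt=0$$
for every Borel set $E\subset\mathbb R^d\times\mathbb R^N$ whose sections $\{t:(t,y)\in E\}$ are all countable.

**Lemma 2.** Suppose that $\theta$ is not recoverable. For $i\le N$, let $\Lambda_i$ be a probability on $\mathbb R$ depending measurably on $X_1,\dots,X_N$ and $(Y_j)_{j\ne i}$. For Lebesgue-almost every $\theta$, the following holds $P_\theta$-almost surely: if the covariates of the singular observations among $Z_1,\dots,Z_N$ span $\mathbb R^d$, then some singular observation $Z_i$ is missed by $\Lambda_i$.

From now until the theorem, $\theta$ is not recoverable and $K$ is any estimator based on $n$ observations.

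*The missed mass.* Let $I$ be a finite set of indices. Call $i\in I$ *exposed in $I$* if $Z_i$ is singular and is missed by $K(Z_{j_1},\dots,Z_{j_n},X_i,\cdot)$ for every $n$-tuple of distinct indices in $I\setminus\{i\}$.

If $|I|\le n$, every singular index is exposed. If $|I|>n$, apply Lemma 2 with $\Lambda_i$ equal to the average of these finitely many probabilities. Given $X_i$ and the other observations, $Y_i$ has law $\nu_{\theta,X_i}$. Hence, by (A1), an observation missed by the average is almost surely missed by each term. Thus, for $\theta$ outside a Lebesgue null set, almost surely every finite $I$ whose singular covariates span $\mathbb R^d$ has an exposed index. Fix such a $\theta$.

Remove the elements of $\{1,\dots,N\}$ one at a time. At each step choose uniformly among the indices exposed in the remaining set, or among all remaining indices if none is exposed. The data are exchangeable and the rule commutes with relabelling, so the order of removal is a uniform random permutation. Let $\tau_N$ be the number of removals made before the first of $1,\dots,n$ is removed. Then
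$$P(\tau_N\ge uN)\longrightarrow(1-u)^n,\qquad0\le u\le1.$$

Put
$$F_N=\min_{|v|=1}\#\{i\le N:Z_i\text{ is singular},\ \langle v,X_i\rangle\ne0\}.$$
By (A2), $F_N/N\to b$ almost surely. After fewer than $F_N$ removals, the remaining singular covariates still span $\mathbb R^d$. So each of the first $F_N$ indices removed is exposed when it is removed.

Let $U_N$ count the $i\in\{n+1,\dots,N\}$ for which $Z_i$ is singular and missed by $K(Z_1,\dots,Z_n,X_i,\cdot)$. Each of the first $\min(\tau_N,F_N)$ removed indices is larger than $n$ and is exposed in a set containing $1,\dots,n$. Therefore
$$U_N\ge\min(\tau_N,F_N).$$
The law of large numbers, conditionally on $Z_1,\dots,Z_n$, gives $U_N/N\to m$ almost surely. It follows that $P_\theta(m\ge u)\ge(1-u)^n$ for $0\le u<b$. By continuity of the right side,
$$P_\theta(m>u)\ge(1-u)^n\quad(0\le u<b),\qquad E_\theta m\ge\frac{1-(1-b)^{n+1}}{n+1}.\tag{4}$$

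*The remaining mass.* Let $v$ attain the minimum in (2). Let $G_\theta$ be the restriction of $R_\theta$ to the points that are nonsingular or satisfy $\langle v,x\rangle=0$. Its mass is $1-b$. Write $\bar K_z(dx,dy)=\mu(dx)K(z,x,dy)$, so that $L=|(R_\theta-\bar K_z)^+|_1$, and put
$$\ell(\theta,z)=|(G_\theta-\bar K_z)^+|_1.$$
If $b=0$, then $L=\ell$. In general position, the set defining $m$ is null for both $\bar K_z$ and $G_\theta$, and so
$$L\ge m+\ell.\tag{5}$$

The function $\Delta(s)=\frac12|G_{\theta+sv}-G_\theta|_1$ does not depend on $\theta$, and is even and subadditive. It is continuous, because the only part of $G_\theta$ that moves with $s$ has conditional densities. As $|s|\to\infty$, it tends to
$$\Delta_\infty=P(\varepsilon\notin S_X,\ \langle v,X\rangle\ne0).$$

Fix an integer $J$ and numbers $u\ge0$ and $w$ with $b+2u<w<\Delta_\infty$. Starting from $s_1=0$, use the intermediate value theorem to choose $s_2,\dots,s_J$ successively so that
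$$\min_{i<j}\Delta(s_j-s_i)=w.$$
Let $p(j)<j$ attain this minimum. For any $\theta$, write $G_j=G_{\theta+s_jv}$ and $A_j=\{z:\ell(\theta+s_jv,z)\le u\}$.

The sets $A_j$ are disjoint. Indeed, $z\in A_i\cap A_j$ with $i\ne j$ would give
$$1-b+w\le|G_i\vee G_j|_1\le|\bar K_z+(G_i-\bar K_z)^++(G_j-\bar K_z)^+|_1\le1+2u.$$
Let $H_j=G_j^{\otimes n}$. Then $H_j\wedge H_{p(j)}\ge(G_j\wedge G_{p(j)})^{\otimes n}$, and the last measure has mass $(1-b-w)^n$. Hence
$$\sum_jH_j(A_j)\le\Big|\bigvee_jH_j\Big|_1\le|H_1|_1+\sum_{j\ge2}|(H_j-H_{p(j)})^+|_1\le J(1-b)^n-(J-1)(1-b-w)^n.$$
As $R_{\theta+s_jv}^{\otimes n}\ge H_j$, taking complements gives
$$\sum_jP_{\theta+s_jv}(\ell>u)\ge(J-1)(1-b-w)^n.$$
Averaging the $J$ changes of variable $\theta\mapsto\theta+s_jv$, we obtain for every prior density $q$
$$\int P_\theta(\ell>u)\,q(\theta)\,d\theta\ge\Big(1-\frac1J\Big)(1-b-w)^n\int\min_jq(\theta+s_jv)\,d\theta.\tag{6}$$

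We use (6) in two ways. First suppose that the design is in general position, so that $\Delta_\infty=1-b$. Let $Q_R$ be uniform on the centred ball of radius $R$. The last integral in (6) tends to $1$ as $R\to\infty$. Let then $J\to\infty$ and $w\downarrow b+2u$, and apply Fatou's lemma in $u$:
$$\liminf_{R\to\infty}\int E_\theta\ell\,dQ_R\ge\int_0^\infty(1-2b-2u)_+^n\,du=\frac{(1-2b)_+^{n+1}}{2(n+1)}.$$
With (4) and (5), this gives $\liminf_Rr_n(K,Q_R)\ge\psi_n(b)$. The inequality in (1) follows from the convexity of $t\mapsto t_+^{n+1}$, since $1-b$ is the midpoint of $1$ and $1-2b$.

Next suppose that $b=0$, with any design. Fix a prior $Q$ with density $q$ and a sequence of estimators. Take $u=c/n$ and $w=c'/n$, with $c'>2c$. Here $\Delta_\infty>0$, and $\Delta(s)>0$ for $s\ne0$, so $\Delta$ is bounded away from zero outside each neighbourhood of $0$. Subadditivity gives $\Delta(s_j)\le Jw$, and therefore $s_j\to0$ as $n\to\infty$. The last integral in (6) again tends to $1$. Letting $J\to\infty$ and $c'\downarrow2c$ yields
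$$\liminf_n\int P_\theta(nL>c)\,dQ(\theta)\ge e^{-2c}.$$
If $b>0$, (4) gives the same statement with $e^{-c}$ on the right. Fatou's lemma turns these tail bounds into bounds for the first two moments.

The theorem collects these conclusions.

**Theorem 1.** Let $(X,\varepsilon)$ have any distribution such that $X$ is not carried by a proper linear subspace. If $\theta$ is recoverable, the risk of the Bayes estimator is exponentially small, as in (3). Otherwise the following bounds hold for all estimators, and in particular for the Bayes estimator.

(a) For every $n\ge1$ and Lebesgue-almost every $\theta$,
$$P_\theta(L>u)\ge P_\theta(m>u)\ge(1-u)^n,\qquad0\le u<b.$$

(b) If the design is in general position, then for every $n\ge1$,
$$\sup_\theta E_\theta L\ge\psi_n(b)\ge\frac1{2(n+1)}.$$

(c) For every prior $Q$ with a Lebesgue density,
$$\liminf_n\,n\,r_n(K_n,Q)\ge\begin{cases}1/2&\text{if }b=0,\\1&\text{if }b>0.\end{cases}$$
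For the squared loss, $n^2$ times the Bayes risk has lower limit at least $1/2$ and $2$, respectively.

Taking $u=0$ in (a) shows that, when $b>0$ and $\theta$ is not recoverable, domination cannot be restored by letting the dominating measure depend on the sample. In particular, at almost every $\theta$, every estimator has infinite Kullback–Leibler loss almost surely.

None of the constants can be improved, as Examples 1 and 2 will prove.

**Theorem 2.** Let $b\in[0,1]$ and $\gamma>1$. In the location model there are an error law with singular mass $b$, for which $\theta$ is not recoverable, and estimators such that, for all $\theta$ and all $n\ge2$,
$$E_\theta L\le\gamma\,\psi_n(b),\qquad P_\theta(L>u)\le(1-u/\gamma)^n\quad(0\le u<b).$$
Consequently, for $n\ge2$, $\psi_n(b)$ is the infimum of the minimax risk over all nonrecoverable models in general position with singular mass $b$.

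This infimum ranges over designs as well as error laws. A particular design may admit a larger bound.

## 4. Proof of the Lemmas

*Proof of Lemma 1.* (i)$\Rightarrow$(ii). Suppose that (ii) fails for some $N$. Take a regular conditional distribution of $W$ given the design and $V$. By (A3), there is a Borel function $w(\mathbf x,V)$ that selects one of its atoms whenever there is one. On designs of rank $d$, define
$$T=\mathbf x^+y-w(\mathbf x,\ y-\mathbf x\mathbf x^+y),$$
and give $T$ a dummy value outside $\mathbb R^d$ otherwise. On the first event, $T-\theta=W-w(\mathbf x,V)$. This defines a subprobability law on $\mathbb R^d$ that does not depend on $\theta$ and has an atom at $0$.

Let $A$ be the finite set of its heaviest atoms, $\alpha$ their common mass, and $\alpha'<\alpha$ the largest mass of any other point. Compute $T$ on $\lfloor n/N\rfloor$ disjoint blocks of the sample. By (A2), outside an event of probability at most $Ce^{-cn}$, the points of $\mathbb R^d$ with relative frequency above $(\alpha+\alpha')/2$ are exactly those of $\theta+A$. Their barycentre minus that of $A$ equals $\theta$. So $\theta$ is recoverable.

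(ii)$\Rightarrow$(iii). We have $\mathbf xt+\boldsymbol\varepsilon=\mathbf x(t+W)+V$. After the substitution $s=t+W$, the integral becomes
$$\int\nu^{\mathbf x}\{(s-W,\ \mathbf xs+V)\in E\}\,ds.$$
Given $s$ and $V$, this event confines $W$ to a countable set. It therefore has probability zero.

(iii)$\Rightarrow$(i). Apply (iii) to the graph of a point estimator $T_n(\mathbf x,\cdot)$. For almost every $\theta$, the event that $T_n=\theta$ and the design has rank $d$ is null. The probability of rank $d$ tends to $1$, so $\theta$ is not recoverable. $\Box$

*Proof of Lemma 2.* Suppose that the conclusion fails on a set of positive measure for $d\theta\otimes P_\theta$. It then fails with positive measure for one fixed set $I$ of singular indices.

Given $\theta$ and the covariates, the nonsingular responses have laws dominated by Lebesgue measure. By Tonelli's theorem, we may freeze the observations outside $I$ at values for which the following event still has positive measure: the observations in $I$ are singular, their covariates span $\mathbb R^d$, and none of them is missed.

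Relabel $I$ as $\{1,\dots,N\}$. By Tonelli's theorem again, fix a design $\mathbf x$ of rank $d$, with the property in Lemma 1(iii), for which
$$\Gamma=\Big\{(t,e)\in\mathbb R^d\times\prod_iS_{x_i}:\ y_i\notin\mathcal N\big(\nu_{t,x_i},\Lambda_i(y_{-i})\big)\text{ for all }i,\text{ where }y=\mathbf xt+e\Big\}$$
has positive measure for $dt\otimes\nu^{\mathbf x}$. Here $y_{-i}=(y_j)_{j\ne i}$.

*Step 1: a smaller experiment.* Put $\delta=1/(64N)$. Sets of finite product measure can be approximated by finite disjoint unions of measurable rectangles. So there is a rectangle $B_0\times B_1\times\dots\times B_N$ of finite positive measure, with $B_i\subset S_{x_i}$ for $i\ge1$, in which $\Gamma$ has relative measure greater than $1-\delta$.

Let $\mathbb P$ be the normalized measure on this rectangle. Under $\mathbb P$, the variables $\theta,\varepsilon_1,\dots,\varepsilon_N$ are independent and $\theta$ is uniform on $B_0$. Put $\mathbf Y=\mathbf x\theta+\boldsymbol\varepsilon$. Let $M_t$ be the law of $\mathbf xt+\boldsymbol\varepsilon$, which is a product measure, and let $\Lambda_y=\bigotimes_i\Lambda_i(y_{-i})$.

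Let $u_i$ be the mass that the $i$th factor of $M_\theta$ gives to $\mathcal N(\nu_{\theta,x_i},\Lambda_i(\mathbf Y_{-i}))$. Since $\varepsilon_i$ is independent of $(\theta,\mathbf Y_{-i})$, the mean of $u_i$ is the probability that observation $i$ is missed. This is less than $\delta$. On the product of the complements of these $N$ sets, $M_\theta\ll\Lambda_{\mathbf Y}$. Hence the mass $\zeta$ of the part of $M_\theta$ singular to $\Lambda_{\mathbf Y}$ satisfies
$$\mathbb E\zeta\le\sum_i\mathbb Eu_i<\tfrac1{64}.$$

*Step 2: a fixed resolution.* Let $\mathcal D_k$ be the partition of $\mathbb R^N$ into dyadic cubes of side $2^{-k}$. For a finite signed measure $M$, put
$$A_{k,y}M=\sum_{c\in\mathcal D_k,\ \Lambda_y(c)>0}M(c)\,\Lambda_y(\cdot\mid c).$$
This map is linear, and $|A_{k,y}M|_1\le\sum_c|M(c)|\le|M|_1$. If $M\ll\Lambda_y$, Lévy's martingale theorem gives $|A_{k,y}M-M|_1\to0$. Splitting $M_\theta$ into its two parts, we get
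$$\limsup_k|A_{k,\mathbf Y}M_\theta-M_\theta|_1\le2\zeta.$$
These norms are bounded by $2$. By the reverse Fatou lemma and Markov's inequality, we can fix $k$ such that
$$\mathbb P\big(|A_{k,\mathbf Y}M_\theta-M_\theta|_1>\tfrac18\big)<\tfrac14.$$

By Lusin's theorem, the Borel map $t\mapsto(M_t(c))_{c\in\mathcal D_k}\in\ell^1$ is continuous on compact subsets $B\subset B_0$ of almost full measure. Choose $B$ so large that the Borel set
$$E=\{(t,y):t\in B,\ |A_{k,y}M_t-M_t|_1\le\tfrac18\}$$
satisfies $\mathbb P((\theta,\mathbf Y)\notin E)<\frac14$. Then choose $r>0$ such that, whenever $|h|\le r$,

- $\sum_c|M_{t+h}(c)-M_t(c)|\le\frac1{12}$ if $t,t+h\in B$;
- the laws of $\theta+h$ and $\theta$ are at total variation distance at most $\frac16$.

*Step 3: a forbidden range of distances.* The function $D(h)=\|M_{t+h}-M_t\|$ does not depend on $t$. It is subadditive and, by (A4), lower semicontinuous. The triangle inequality shows that
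$$|h|\le r,\quad(t,y)\in E,\quad(t+h,y)\in E\quad\Longrightarrow\quad D(h)\le\tfrac12\big(\tfrac18+\tfrac1{12}+\tfrac18\big)=\tfrac16.\tag{7}$$

Suppose that $|h|\le r$ and $D(h)\le\frac13$. The laws of $(\theta+h,\mathbf Y)$ and $(\theta,\mathbf Y)$ are then at distance at most $\frac16+\frac13$, because their conditional laws given first coordinate $t$ are $M_{t-h}$ and $M_t$. So $\mathbb P((\theta+h,\mathbf Y)\notin E)<\frac34$, and with positive probability both points lie in $E$. By (7),
$$|h|\le r,\quad D(h)\le\tfrac13\quad\Longrightarrow\quad D(h)\le\tfrac16.\tag{8}$$

*Step 4: the contradiction.* The set $E$ has positive probability and $\mathbb P\ll dt\otimes\nu^{\mathbf x}$. By Lemma 1(iii), some section of $E$ is uncountable. By (7), there are nonzero $h_j\to0$ with $D(h_j)\le\frac16$.

Subadditivity and (8) give, by induction, $D(ph_j)\le\frac16$ for every positive integer $p$ with $p|h_j|\le r$. Along a subsequence, $h_j/|h_j|$ tends to a unit vector $v$. Lower semicontinuity gives
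$$D(sv)\le\tfrac16,\qquad0\le s\le r.$$

Choose $i$ with $\langle v,x_i\rangle\ne0$. As $S_{x_i}$ is Lebesgue null, Fubini's theorem gives
$$\int_0^r\mathbb P\big(\varepsilon_i+s\langle v,x_i\rangle\in S_{x_i}\big)\,ds=0.$$
This is the classical fact that a singular law is singular to almost all its translates (Wiener and Young (1933)). Since $\mathbb P(\varepsilon_i\in S_{x_i})=1$, we get $D(sv)=1$ for almost every $s\in[0,r]$, a contradiction. $\Box$

## 5. Examples.

In the location model, condition (ii) of Lemma 1 says that $\varepsilon_1$ has a nonatomic law given the differences $\varepsilon_i-\varepsilon_1$, $i\le N$. Mixtures of nonatomic laws are nonatomic, so we may check this after conditioning on more information.

**Example 1.** In the location model, let $\varepsilon$ be uniform on an interval of length $1$. Then $b=0$, and $\theta$ is not recoverable by Lemma 1(ii). The deviation $e$ of the sample midrange from the centre of the true interval satisfies
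$$P(|e|>s)=(1-2s)_+^n.\tag{9}$$
The uniform law of length $1$ centred at the midrange has loss $|e|$. Its risk is $1/(2(n+1))=\psi_n(0)$, which proves Theorem 2 for $b=0$. Its squared risk is $1/(2(n+1)(n+2))$.

If $Q$ is uniform on an interval, the posterior is uniform on an interval of some length $h\le1$. When $\theta$ has relative position $U$ in that interval, the loss of $K_n^*$ is $h(U^2+(1-U)^2)/2$. Its first two posterior moments are $h/3$ and $7h^2/60$. Plugging in the posterior midpoint gives the loss $h|U-\frac12|$, with moments $h/4$ and $h^2/12$. Thus the exact optimality for the squared loss stated in Nogales (2022) does not hold in general. His consistency result does not depend on it.

**Example 2.** We prove Theorem 2 for $0<b\le1$. The singular errors will have types $0,1,2,\dots$, arranged so that translation by an error of one type barely changes the laws of all earlier types.

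*The error law.* Choose $\eta\in(0,\frac12]$ with $(1+\eta)/(1-\eta)\le\gamma$, and put $q=1-\eta$. For $0\le j\le k$, define
$$p_k=\lceil2^{k+3}/\eta\rceil,\qquad a_{j,k}=p_k^{\,k-j+1},\qquad\beta_{-1}=\eta b,\qquad\beta_k=\frac{\beta_{k-1}}{8a_{0,k}}.$$
An error of type $j$ is $\sum_{k\ge j}\xi_k\beta_k$, where the digits $\xi_k$ are independent and uniform on $\{a_{j,k},\dots,2a_{j,k}-1\}$. Call its law $\sigma_j$, and let $\varepsilon$ have law
$$\nu=(1-b)\,\mathrm{Unif}[2,3]+b\sum_{j\ge0}\eta q^j\sigma_j.$$

Let $F$ be the compact set of all sums $\sum_{k\ge0}\xi_k\beta_k$ with integers $0\le\xi_k<2a_{0,k}$. The part of such a sum starting at index $k$ is less than $\beta_{k-1}/2$. Hence a sum determines its digits. Errors of type $j$ lie in $[\beta_j,\beta_{j-1}/2)$, so higher types are smaller.

The set $F-F$ is covered by $\prod_{i\le k}4a_{0,i}$ intervals of length $\beta_k$, whose total length is at most $2^{-k-1}$. So $F-F$ and its subset $F$ are Lebesgue null, and $\nu$ has singular mass $b$.

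*The parameter is not recoverable.* Condition on which of $N$ errors are singular and on their types. If none is singular, condition (ii) is clear. Otherwise we may assume that the first is singular. Given the singular errors, the differences between the uniform errors and $\varepsilon_1$ have a Lebesgue density. Conditioning on these differences changes the conditional law of $\varepsilon_1$ only by a density, so we may discard them.

Condition also on all differences between the digits of the singular errors and those of $\varepsilon_1$. The digits of $\varepsilon_1$ remain independent, and each is uniform on a set of consecutive integers. For $k$ beyond all the types, this set has at least two elements unless some $k$th digit is at the top of its range. That event has probability at most $N/p_k$, which is summable. By the Borel–Cantelli lemma, the conditional law of $\varepsilon_1$ is almost surely nonatomic.

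*The effect of a small translation.* Let $t=\sum_{k\ge J}t_k\beta_k$ be an error of type $J$, and let $j<J$. Adding $t_k$ to the $k$th digit of a type $j$ error changes the law of that digit by $t_k/a_{j,k}\le2/p_k$ in total variation. So translation by $t$ moves $\sigma_j$ by at most
$$\sum_{k\ge J}2/p_k\le\eta q^J/2.$$
It moves the uniform law by $t\le\eta bq^J/2$, and the types $j\ge J$ have total weight $bq^J$. Therefore
$$\|\nu(\cdot-t)-\nu\|\le(1+\eta)\,bq^J.\tag{10}$$

*The estimator.* Let $n\ge2$. Almost surely, the sample contains a singular observation exactly when its range exceeds $1$ or $Y_1-Y_2\in F-F$. In that case use $\nu(\cdot-\min_iY_i)$. Otherwise use the uniform law on the interval of length $1/(1-b)$ centred at the midrange. If $b=1$, always use the first rule.

Generate the types from independent uniform variables $U_i$ on $(0,1)$. Observation $i$ has type $j$ if $bq^{j+1}\le U_i<bq^j$, and is nonsingular if $U_i\ge b$. Put $B=\min_{i\le n}U_i$.

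On $\{B<b\}$, the smallest error has the highest type $J$ present in the sample, and $bq^J\le B/q$. By (10), $L\le\gamma B$. This proves the tail bound in Theorem 2.

On $\{B\ge b\}$, which has probability $(1-b)^n$, we have
$$L=b+(1-b)\Big(|e|-\frac b{2(1-b)}\Big)_+,$$
where $e$ satisfies (9) conditionally on this event. Integration gives
$$E_\theta L\le\gamma\,E\min(B,b)+\frac{(1-2b)_+^{n+1}}{2(n+1)}\le\gamma\,\psi_n(b).$$
This completes the proof of Theorem 2. Also $E_\theta L^2\le\gamma^2EB^2+(1-b)^n$, so the constant $2$ in Theorem 1(c) is sharp.

For $b=1$ and a prior with a density, Proposition 1 and Theorem 1 show that the Bayes estimator is consistent at the exact order $1/n$. This happens although the errors are purely singular and $\theta$ cannot be recovered.

**Example 3.** Let $\varepsilon=\sum_{k\ge1}\pm\lambda^k$, with $0<\lambda<1$ and fair signs independent of each other and of $X$. Its law is either absolutely continuous or singular (Jessen and Wintner (1935)). It is singular for $\lambda<\frac12$, and also for $\lambda=(\sqrt5-1)/2$ (Erdős (1939)). Suppose that the model has an intercept, that is, the first coordinate of $X$ equals $1$, and that $Q$ has a density.

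*The Bayes estimator is consistent if and only if $\varepsilon$ has a density. Otherwise every estimator has Bayes risk $1$ at every sample size.*

The case with a density is covered by the consistency theorem of Nogales (2022) for dominated identifiable experiments. For the singular case it suffices to treat the location model, since we can fix the slopes and all the covariates and then apply Fubini's theorem.

Condition on the differences between the signs of $N$ errors. At infinitely many positions all $N$ signs agree, and there the common signs remain independent and fair. A sufficiently sparse infinite set of these positions has all its signed sums distinct. So the conditional law of $\varepsilon_1$ has a nonatomic convolution factor, and $\theta$ is not recoverable.

Let $H$ be the countable group generated by the numbers $2\lambda^k$. Given an estimator $K$, let $\tilde K(y)$ be a mixture, with positive weights, of the translates of $K(y+h)$ by $h_0$, over all $(h_0,h)\in H\times H^n$. Let $\tilde m$ be its missed mass, and write $\nu_\theta$ for the law of $\theta+\varepsilon$.

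If $A=\mathcal N(\nu_\theta,\tilde K(y))$, then $A+H$ is also $\tilde K(y)$-null. By (A1), $\tilde m=\nu_\theta(A+H)$. The event $\{\theta+\varepsilon\in A+H\}$ is a tail event for the signs, so $\tilde m\in\{0,1\}$.

Moreover, $\tilde K(y+h)$ and $\tilde K(y)$ have the same null sets for $h\in H^n$. Thus $\tilde m$ is a tail function of the signs of the sample, and is almost surely constant for each $\theta$. Theorem 1(a) excludes the value $0$ for almost every $\theta$. Since $K\ll\tilde K$, it follows that $L=1$ almost surely.

The intercept matters. Let $d=1$ and $\lambda=\frac13$, and let $X$ have a density. The support $F$ of $\varepsilon$ has box dimension $\alpha=\log2/\log3$. If a value other than $\theta$ is compatible with three observations, then $(X_1,X_2,X_3)$ lies in
$$\{s(e-\boldsymbol\varepsilon):s\in\mathbb R,\ e\in F^3\}.$$
This set has Hausdorff dimension at most $1+3\alpha<3$, so the event is null. Such dimension counts are familiar from analog compression (Wu and Verdú (2010)). Three observations therefore determine $\theta$, which is recoverable by Lemma 1. The risk of the Bayes estimator is zero for $n\ge3$, whereas it equals $1$ for every $n$ once an intercept is added.

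## 6. Appendix.

The following standard facts were used.

**(A1) Lebesgue decomposition.** Let $I_k(y)$ be the dyadic interval of length $2^{-k}$ containing $y$. For probabilities $\rho,\Lambda$ on $\mathbb R$, put
$$g(y)=\limsup_k\frac{\Lambda(I_k(y))}{(\Lambda+\rho)(I_k(y))},$$
with $0/0=0$. This function is Borel in $(\rho,\Lambda,y)$. By martingale convergence, it is a density of $\Lambda$ with respect to $\Lambda+\rho$. We take $\mathcal N(\rho,\Lambda)=\{g=0\}$.

Every $\Lambda$-null set is contained in $\mathcal N(\rho,\Lambda)$ up to a $\rho$-null set. In particular, if $\Lambda\ll\Lambda'$, then $\mathcal N(\rho,\Lambda')\subset\mathcal N(\rho,\Lambda)$ up to a $\rho$-null set.

**(A2) Uniform convergence of frequencies** (Vapnik and Chervonenkis (1971)). Consider a class of sets of finite VC dimension and $k$ independent observations with a common law. The probability that some relative frequency differs from its expectation by more than $\delta$ is at most $Ce^{-ck}$, where $C,c>0$ depend only on $\delta$ and the dimension. We use this for singletons and for the sets $\{(x,e):e\in S_x,\ \langle v,x\rangle\ne0\}$.

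**(A3) Lusin–Novikov theorem** (Kechris (1995), Theorem 18.10). A Borel subset of a product of standard Borel spaces with countable sections has a Borel projection and admits a Borel selector on that projection.

**(A4) Continuity.** Translation is continuous in $L^1(\mathbb R^d)$. The total variation distance between probabilities on $\mathbb R^N$ is lower semicontinuous for weak convergence.
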